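# Computing Sparsest Linear Causal DAGs with Latent Confounders via Lattice Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear non-Gaussian acyclic model with latent confounders (LvLiNGAM), the mixing matrix determines an equivalence class of models whose unique sparsest DAG is generically the true one. The class can be exponentially large, and existing methods find this DAG by exponential search. We show that the problem is NP-hard under randomized reductions, even from an exact, rank-faithful mixing matrix. For random edge weights, we show that exponentially many rank or low-degree polynomial tests are needed.

Nevertheless, for random weights, lattice reduction finds the sparsest DAG on $p$ observed and $q$ latent variables in time $(p+q)^{O(h)}$, where $h$ is at most the clique number of the observed DAG. The number of latent confounders per variable is unrestricted. A second algorithm tolerates estimation error and runs in time $2^{\ell}\,\mathrm{poly}(p+q)$ when each variable has at most $\ell$ latent parents. Its exponent is optimal up to a constant factor under the randomized exponential time hypothesis. Finally, with hidden mediators, the sparsest canonical DAG can be wrong and NP-hard to find for almost all weights.

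## 1 Introduction

Non-Gaussian disturbances make a linear causal DAG identifiable when all variables are observed (Shimizu et al., 2006). Hoyer et al. (2008) allowed latent variables and reduced such models to a canonical form in which the latent variables have no parents. The data then determine the mixing matrix, but not which of its columns belong to disturbances. The possible assignments form an observational equivalence class (Salehkaleybar et al., 2020).

Sparsity resolves this ambiguity at the level of the graph. Adams et al. (2021) gave conditions under which an edge-minimal model is unique. Yang et al. (2022) and Schkoda et al. (2024) showed that a generic canonical model has the unique sparsest DAG in its class, and the latter estimate the mixing matrix from cumulants. Dai et al. (2026) characterized equivalence for arbitrary latent structure through ranks of submatrices of the mixing matrix.

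Cai and Hara (2026) addressed the step from candidate total effects to the sparsest DAG, with any number of latent confounders. Their parent–child criterion searches a product of candidate sets for a combination that cancels. This product can be exponentially large, and they list its cost as a remaining limitation. Hardness is known for general matrix sparsification (Gottlieb and Neylon, 2010) and for Bayesian networks (Chickering et al., 2004), but those results do not cover a faithful LvLiNGAM with a known causal order. We know of no earlier polynomial-time guarantee or hardness result for this step.

In this paper, we give both. We first reduce the recovery of the whole DAG to polynomially many questions of one type: can a given coefficient be made to vanish? We then answer these questions in two ways.

First, a vanishing coefficient produces a short integer relation among the coefficients of a small family of models, none of which need be correct. Lattice reduction detects this relation. The technique goes back to work on subset sum by Lagarias and Odlyzko (1985) and Frieze (1986), and was applied to statistical problems by Gamarnik et al. (2021) and Zadik et al. (2022). Our equations are nonlinear in the unknown assignment, so the main task is to keep their degree small.

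Second, a random assignment gives the correct structural equation of a variable whenever it avoids that variable's latent parents. This yields an analogue of information-set decoding (Prange, 1962).

Our contributions are:

1. a polynomial-time algorithm for random weights and bounded clique number, with arbitrarily many latent confounders (Theorem 1);
2. an error-tolerant algorithm for all DAGs that is exponential only in the number of latent parents per variable (Theorem 2);
3. lower bounds showing that the first result needs both random weights and more than constraint testing, and that the second is essentially optimal (Theorems 3 and 4);
4. a proof that reduction to canonical form can invalidate the sparsity principle (Theorem 5).

## 2 Preliminaries

### 2.1 Canonical LvLiNGAM

Let $\mathcal G$ be a DAG on observed variables $X_1,\dots,X_p$ and latent variables $L_1,\dots,L_q$. Each latent variable has no parents and at least two children. The model is

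$$
X=\Lambda L+BX+e,\qquad\text{so}\qquad X=M\binom{L}{e},\quad M=(I-B)^{-1}[\Lambda,\ I].
$$

The *sources* $L_1,\dots,L_q,e_1,\dots,e_p$ are independent and non-Gaussian. Parent sets $\mathrm{Pa}(\cdot)$ include latent parents, and $\ell$ is the largest number of latent parents of an observed variable. Put $r=2p+q$.

The *observational equivalence class* consists of the canonical models with mixing matrix $M$, up to permutation and scaling of columns. DAGs are compared up to relabeling of latent variables.

**Proposition 1** (Yang et al., 2022; Schkoda et al., 2024). *For almost all edge weights, $\mathcal G$ is the unique DAG with the fewest edges in the observational equivalence class.*

We use two precise forms of genericity.

- A model is **rank faithful** if a maximal minor of $[M,\ I]$ vanishes only when it vanishes for all weights on $\mathcal G$.
- A model has **random weights** if its edge weights are independent, lie in $[-1,1]$, and have densities bounded by some $\phi\ge1$. This includes small random perturbations of arbitrary weights.

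Random weights are almost surely rank faithful. By Cramer's rule, the DAGs in the class depend only on which minors vanish, so Proposition 1 holds for every rank-faithful model.

Our input is $M$, with its columns unlabeled and its zero pattern known. Under rank faithfulness, an ancestor has strictly fewer nonzero entries in its row than its descendant. Sorting the rows by this count therefore gives a causal order, which we take to be $1,\dots,p$.

The *lead* of a column is the index of its first nonzero entry, and we scale this entry to one. Unless stated otherwise, the scaled entries can be read to any accuracy, at unit cost per bit.

### 2.2 Selections

Let $A=[M,\ I]$. Name the columns of $M$ after their sources and the columns of $I$ after $X_1,\dots,X_p$. The support $S_x$ of column $x$ in $T=(I-B)A$ is

$$
S_{e_s}=\{s\},\qquad S_{L}=\{i:L\to X_i\},\qquad S_{X_s}=\{s\}\cup\{i:X_s\to X_i\}.
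$$

Each column has the same lead in $T$ as in $A$, with leading entry one. We treat the other nonzero entries of $T$ as indeterminates, and write $\equiv$ for equality of polynomials in them.

Let $U_s$ be the set of source columns with lead $s$. It consists of $e_s$ and the latent variables whose first child is $X_s$. A *selection* is an element $c\in U_1\times\dots\times U_p$.

The submatrix $A_c$ of selected columns is unit lower triangular. Declaring the selected sources to be the disturbances gives a member of the equivalence class, whose coefficients are the entries of

$$
T^c=A_c^{-1}A .
$$

The $X$-columns of $T^c$ form its matrix $I-B$, and the unselected source columns form its matrix $\Lambda$. Since $T_cT^c=T$,

$$
T^c_{jx}=T_{jx}-\sum_{i<j}T_{jc_i}\,T^c_{ix}. \tag{1}
$$

An algorithm can compute $T^c$ for any given $c$, but there may be $2^q$ selections.

### 2.3 Lattice reduction

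**Proposition 2** (Lenstra et al., 1982). *Given $N$ linearly independent integer vectors, one can compute in polynomial time a basis $v_1,\dots,v_N$ of their lattice whose Gram–Schmidt vectors $v_k^*$ satisfy $\|v_i\|\le 2^{(N-1)/2}\|v_k^*\|$ for all $i\le k$.*

## 3 Proposed Method

The method visits the observed variables in causal order. At $X_j$, it discards every column whose selection would give $X_j$ an extra parent. Proofs for this section are in Appendix B.

**Definition 1.** Write $t\prec j$ if $\mathrm{Pa}(X_t)\cup\{X_t\}\subseteq\mathrm{Pa}(X_j)$. The *nesting depth* $h(\mathcal G)$ is the largest $d$ for which there is a chain $t_1\prec\dots\prec t_d$ whose sets of latent parents are nonempty and strictly increasing.

For $t<j$, the relation $t\prec j$ says that every column $x\ne e_t$ with $t\in S_x$ also has $j\in S_x$. A chain is a clique, so

$$
h(\mathcal G)\le\min\{\omega,\ell\},
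$$

where $\omega$ is the clique number of the skeleton of the observed DAG.

The columns that survive step $j$ will be

$$
V_t^j=\{u\in U_t:\ t\prec i\text{ for all }i\in S_u\text{ with }t<i\le j\},\qquad V^j=\prod_tV_t^j .
$$

Note that $e_t\in V_t^j$ always, and that $V_t^j=U_t$ for $j\le t$.

**Lemma 1.** *Let $c\in V^{j-1}$, let $x\neq c_s$ be a column with lead $s$, and put $W=S_x\cup S_{c_s}$. Then $T^c_{jx}\not\equiv0$ if and only if*

$$
j\in W\qquad\text{or}\qquad j\in S_{c_i}\text{ for some }i\in W,\ i<j .
$$

*If $c\in V^j$, the second alternative implies the first.*

**Lemma 2.** *A selection has DAG $\mathcal G$ if and only if it belongs to $V^p$.*

Schkoda et al. (2024) give a product description of this kind for a known graph. We must compute $V^p$ without knowing the graph.

A *query* at step $j$ is a pair $(x,C)$. Here $C$ is obtained from $V^{j-1}$ by fixing at most two coordinates. One of them is the lead of $x$, which is fixed to a column other than $x$. The answer is YES if $T^c_{jx}\equiv0$ for some $c\in C$.

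For $t<j$ and $u\in V_t^{j-1}$, let the *score* $\sigma_j(u)$ be the number of YES answers among the following queries:

- (i) for each column $x\ne u$ with lead $t$, fix $c_t=u$;
- (ii) for each column $x$ with lead $s<t$ and each $y\in V_s^{j-1}\setminus\{x\}$, fix $c_s=y$ and $c_t=u$.

**Lemma 3.** *$V_t^j$ is the set of maximizers of $\sigma_j$ on $V_t^{j-1}$.*

This gives Algorithm 1, which makes at most $r^4$ queries.

> **Algorithm 1: Proposed Method**
>
> **Input:** the mixing matrix $M$. **Output:** the sparsest DAG and all its selections.
>
> 1. Order the rows, scale the columns, and set $V_t\gets U_t$ for all $t$.
> 2. For $j=2,\dots,p$: compute $\sigma_j(u)$ for all $t<j$ and $u\in V_t$. Then replace each such $V_t$ by its maximizers.
> 3. Choose $c\in\prod_tV_t$. Return the DAG given by the zero pattern of $T^c$, together with $V_1,\dots,V_p$.

### 3.1 The lattice test

Let $h\ge\max\{1,h(\mathcal G)\}$, and put

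$$
N=(q+1)^h,\qquad K=(2p+1)^h,\qquad H=2^{N+1}K .
$$

For a query $(x,C)$, fix any $c^\circ\in C$. Let $\mathcal B$ consist of the selections in $C$ that differ from $c^\circ$ in at most $h$ coordinates. Then $|\mathcal B|\le N$. The set $\mathcal B$ may be far from every selection at which the coefficient vanishes, but it still determines the answer.

**Lemma 4.** *The answer to $(x,C)$ is YES if and only if some $n\in\mathbb Z^{\mathcal B}$ satisfies*

$$
\sum_{c\in\mathcal B}n_c\ne0\qquad\text{and}\qquad\sum_{c\in\mathcal B}n_cT^c_{jx}\equiv0 .
$$

*In that case, one can take $\|n\|_1\le K$.*

The *lattice test* uses a large integer $Q$, specified in Appendix B. It computes integers $a_c$ with $|a_c-QT^c_{jx}|\le1$ and applies Proposition 2 to the lattice

$$
\Big\{\Big(n,\ \sum_cn_ca_c\Big):n\in\mathbb Z^{\mathcal B}\Big\}.
$$

It answers YES if some vector of the reduced basis has length at most $H$ and satisfies $\sum_cn_c\ne0$.

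**Theorem 1.** *Let $\mathcal G$ be any canonical DAG with nesting depth at most $h$, equipped with random weights, and let $0<\alpha<1/2$. With probability at least $1-\alpha$ over the weights, Algorithm 1 with the lattice test returns $\mathcal G$ and $V^p$ in time*

$$
r^{O(h)}\,\mathrm{poly}\big(\log(\phi/\alpha)\big).
$$

In particular, the running time is polynomial whenever the observed DAG has bounded clique number. Degrees, depth, and the latent-to-observed graph are unrestricted. The output also gives every vector of total effects of $X_t$ that is compatible with the sparsest DAG: these are the columns of $M$ in $V_t^p$.

### 3.2 The sampling test

Put

$$
R=\big\lceil2^{\ell}\log(2r^4/\alpha)\big\rceil,\qquad \eta=\Big(\frac{\alpha}{16\phi r^4R}\Big)^2 .
$$

The *sampling test* draws $R$ independent uniform selections from $C$. It answers YES if $T^c_{jx}=0$ for one of them. Step 3 also uses a uniform selection. When $M$ is inexact, values smaller than $\eta/2$ in absolute value count as zero.

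Let $\kappa\ge1$ bound the absolute entries of $A$ and the norms $\|A_c^{-1}\|_\infty$ of all selections, where $\|\cdot\|_\infty$ is the maximum absolute row sum.

**Theorem 2.** *Algorithm 1 with the sampling test uses $2^{\ell}\,\mathrm{poly}(r)\log(1/\alpha)$ arithmetic operations. It returns $\mathcal G$ and $V^p$ with probability at least $1-\alpha$ in either of the following cases.*

*(a) The model is rank faithful and $M$ is exact.*

*(b) The weights are random, and the scaled nonzero entries of $M$ have arbitrary errors smaller than $\eta/(8p\kappa^3)$.*

For rational input in case (a), all intermediate numbers have polynomial bit length. Case (b) allows $M$ to come from a finite-sample estimator that recovers its zero pattern.

**Remark.** The observed DAG alone has a simpler description. By (1), a true edge $X_v\to X_j$ is present under every selection, because the indeterminate $T_{jX_v}$ has coefficient one. Also, row $j$ of $T^c$ equals row $j$ of $T$ when no $c_i$ with $i<j$ is a latent parent of $X_j$. This has probability at least $2^{-\ell}$, as shown in the proof of Theorem 2. Hence, under rank faithfulness, intersecting the observed DAGs of $\lceil2^\ell\log(p/\alpha)\rceil$ uniform selections gives the true observed DAG with probability at least $1-\alpha$.

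## 4 Lower Bounds

Both lower bounds use an instrument with $k$ confounded treatments. The DAG $\mathcal G^0_k$ has observed variables $X_0,X_1,\dots,X_k,Y$ and edges

$$
X_0\to X_i\to Y,\qquad X_i\leftarrow L_i\to Y\qquad(i=1,\dots,k).
$$

The DAG $\mathcal G_k^1$ has the additional edge $X_0\to Y$. Both have $\ell=k$ and nesting depth at most two. Proofs are in Appendix C.

**Theorem 3.** *Consider the problem of finding the sparsest DAG from the exact rational mixing matrix of a rank-faithful model on $\mathcal G_k^0$ or $\mathcal G^1_k$.*

*(a) It has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

*(b) It has no randomized algorithm running in time $2^{o(\ell)}$ times a polynomial in the input length, unless $n$-variable 3-SAT can be solved in randomized time $O(2^{\varepsilon n})$ for every $\varepsilon>0$.*

Thus Theorem 1 cannot extend to all rank-faithful weights unless $\mathrm{NP}=\mathrm{RP}$. The next bound is unconditional and concerns random weights.

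**Theorem 4.** *Give $\mathcal G^0_k$ or $\mathcal G_k^1$ random weights. Independently for each $i\in\{1,\dots,k\}$, list the two source columns with lead $i$ in uniformly random order. Consider an adaptive, possibly randomized algorithm whose only access to $M$ is to ask whether real polynomials in its scaled entries vanish. Suppose that the degrees of these polynomials sum to at most $D$ in every run. If the algorithm is correct with probability at least $2/3$ on both DAGs, then $D\ge2^k/3$.*

A rank condition on a submatrix of $M$ is one test of degree at most $2p$, namely a sum of squared minors. Testing a coefficient of one selection has degree at most $p$. Methods built from such tests therefore need exponentially many of them on a family that Theorem 1 solves in polynomial time.

## 5 Hidden Mediators

A *hidden mediator* is a latent variable with an observed parent. The reduction of Hoyer et al. (2008) converts a model with hidden mediators into a canonical model with the same mixing matrix. However, the resulting weights satisfy algebraic relations, even if the original weights were generic. The next theorem, proved in Appendix C, shows that these relations can defeat both Proposition 1 and efficient recovery.

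**Theorem 5.** *Let $\mathcal H$ be a nonempty simple graph without isolated vertices. One can construct in polynomial time a DAG with hidden mediators, whose canonical form has $\ell=2$, such that the following hold for almost all weights.*

*(a) The canonical models with the same mixing matrix correspond to the vertex subsets $J$ of $\mathcal H$. Only $J=\emptyset$ gives the true total effects.*

*(b) Model $J$ has $m-\mathrm{cut}(J)$ edges, where $m$ does not depend on $J$, and $\mathrm{cut}(J)$ counts the edges of $\mathcal H$ with exactly one endpoint in $J$.*

*Consequently, every sparsest canonical model has incorrect total effects. Finding one is NP-hard under randomized reductions, even for independent uniform weights.*

## 6 Conclusion

We showed that the search for the sparsest DAG contains a hard problem even when the mixing matrix is known. Under rank faithfulness and the randomized exponential time hypothesis, its complexity is $2^{\Theta(\ell)}$ up to polynomial factors. For random weights, lattice reduction gives polynomial time on every class of bounded nesting depth, however many latent confounders there are.

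Two limitations remain. First, the lattice test reads polynomially many bits of $M$, which an estimator converging at the parametric rate provides only with exponentially many samples. Theorem 1 is therefore a statement about computation at the population level, while Theorem 2(b) is the version suited to estimated matrices. Second, we do not know whether random weights allow polynomial time on all DAGs. Our algorithms leave open the case in which both $h(\mathcal G)$ and $\ell/\log r$ are unbounded.

## Appendix A. Anti-Concentration and Perturbation

With random weights, condition on the weight from each latent variable to its first child. These weights have absolute value at most one. The indeterminates of $T$ are then independent with densities at most $\phi$. All probability bounds in Lemma A.1 hold conditionally, and hence unconditionally.

**Lemma A.1.** *Let $0<\varepsilon\le1$.*

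*(a) A nonzero multilinear integer polynomial $f$ of degree at most $d$ in the indeterminates satisfies $\Pr(|f|<\varepsilon^d)\le2d\phi\varepsilon$.*

*(b) In the setting of Lemma 1, if $T^c_{jx}\not\equiv0$, then $\Pr(|T^c_{jx}|<\varepsilon^2)\le4\phi\varepsilon$.*

**Proof.** (a) The claim is clear for constants. Otherwise, write $f=\theta g+g'$, where $g\not\equiv0$ and neither $g$ nor $g'$ involves the indeterminate $\theta$. If $|g|\ge\varepsilon^{d-1}$, then $|f|<\varepsilon^d$ confines $\theta$ to an interval of length at most $2\varepsilon$. Apply induction to $g$.

(b) We have $T^c_{sx}=1$. For any other $i\in W$, (1) gives $T^c_{ix}=\pm\theta+g'$, where $\theta$ is $T_{ix}$ or $T_{ic_s}$ and does not occur in $g'$. Thus $\Pr(|T^c_{ix}|<\varepsilon)\le2\phi\varepsilon$ for all $i\in W$, which covers the case $j\in W$.

Otherwise, Lemma 1 and (1) give $T^c_{jx}=-T_{jc_i}T^c_{ix}+g'$ for some $i\in W$, where the indeterminate $T_{jc_i}$ occurs in neither $T^c_{ix}$ nor $g'$. Apply the step in (a) once more. ∎

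**Lemma A.2.** *If $\hat A$ is entrywise within $\xi\le1/(2p\kappa)$ of $A$, then $\hat T^c=\hat A_c^{-1}\hat A$ is entrywise within $4p\kappa^3\xi$ of $T^c$.*

**Proof.** The Neumann series gives $\|\hat A_c^{-1}\|_\infty\le2\kappa$, and the entries of $T^c$ are at most $\kappa^2$ in absolute value. The identity

$$
\hat T^c-T^c=\hat A_c^{-1}\big[(\hat A-A)-(\hat A_c-A_c)T^c\big]
$$

bounds the error by $2\kappa(\xi+p\xi\kappa^2)\le4p\kappa^3\xi$. ∎

## Appendix B. Proofs of Results in Section 3

**Proof of Lemma 1.** We use induction on $j$. For $j<s$, the entry is zero and $W$ has no element at most $j$. For $j=s$, the entry is one and $j\in W$.

Let $j>s$. Since $c\in V^i$ for all $i<j$, induction shows that $T^c_{ix}\not\equiv0$ exactly when $i\in W$. In (1), the entries $T_{jx}$ and $T_{jc_i}$ with $i<j$ are zero or distinct indeterminates of row $j$. None of them occurs in an earlier row of $T^c$. Hence $T^c_{jx}\not\equiv0$ exactly when $j\in S_x$, or $j\in S_{c_i}$ for some $i\in W$ with $i<j$. Since $s\in W$, this is the stated condition.

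Now let $c\in V^j$, and suppose that the second alternative holds at $i$. Then $i\prec j$. At most one of the distinct columns $x,c_s$ equals $e_s$, and both contain $s$ in their support. So one of them is a non-disturbance column whose support contains $i$. Its support then contains $j$, and $j\in W$. ∎

**Proof of Lemma 2.** Let $c\in V^p$. By Lemma 1, an unselected column $x$ with lead $s$ has support $S_x\cup S_{c_s}$ in $T^c$. Since $s\prec i$ for every $i\in S_{c_s}\setminus\{s\}$, this support equals $S_x$ if $x\ne e_s$. If $x=e_s$, it equals $S_{c_s}$. The DAG is therefore $\mathcal G$, with $e_s$ taking the place of each selected latent variable $c_s$.

Conversely, let $j$ be minimal with $c\notin V^j$. For a non-disturbance column $x$ with lead $s$, put $\bar x=e_s$ if $x$ is selected and $\bar x=x$ otherwise. This is a bijection onto the unselected columns, and the set $W$ associated with $\bar x$ contains $S_x$. By Lemma 1, $T^c_{j\bar x}\not\equiv0$ whenever $j\in S_x$.

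Moreover, some $t<j$ has $j\in S_{c_t}$ and $t\not\prec j$. Some non-disturbance column $x$ thus has $t\in S_x$ and $j\notin S_x$, and Lemma 1 gives $T^c_{j\bar x}\not\equiv0$ for this column too. So $X_j$ has more parents under $c$ than in $\mathcal G$. ∎

For a query $(x,C)$, let $c^*\in C$ select $e_i$ in every free coordinate. The set $W$ of Lemma 1 is the same for all $c\in C$, and $S_{e_i}=\{i\}$. Therefore

$$
\text{the answer to }(x,C)\text{ is YES}\iff T^{c^*}_{jx}\equiv0. \tag{2}
$$

**Proof of Lemma 3.** By (2) and Lemma 1, a query of type (i) has answer YES exactly when $j\notin S_x\cup S_u$. A query of type (ii) has answer YES exactly when

$$
j\notin S_x\cup S_y\qquad\text{and}\qquad\big(t\notin S_x\cup S_y\ \text{ or }\ j\notin S_u\big).
$$

Suppose that $j\notin S_u$. The count of type (i) is one less than the number of columns with lead $t$ whose support omits $j$. The count of type (ii) does not otherwise depend on $u$. Hence $\sigma_j(u)=\sigma_j(e_t)$.

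Suppose that $j\in S_u$. Then $\sigma_j(e_t)-\sigma_j(u)$ counts the following objects:

- the columns $x\ne e_t$ with lead $t$ and $j\notin S_x$;
- the pairs $(x,y)$ of type (ii) with $t\in S_x\cup S_y$ and $j\notin S_x\cup S_y$.

Each object supplies a column other than $e_t$ whose support contains $t$ but not $j$. Conversely, any such column $x$ is counted, with $y=e_s$ if its lead is $s<t$. The difference is therefore nonnegative, and it is zero exactly when $t\prec j$.

Thus the maximizers are the $u$ with $j\notin S_u$ or $t\prec j$. These form $V_t^j$. ∎

**Proof of Lemma 4.** Unrolling (1) gives

$$
T^c_{jx}=\sum_{d\ge0}(-1)^d\sum_{t_1<\dots<t_d<t_{d+1}=j}T_{t_1x}\prod_{a=1}^dT_{t_{a+1}c_{t_a}} . \tag{3}
$$

Each product uses distinct rows. So this is a multilinear integer polynomial of degree at most $p$.

Suppose that the term indexed by $t_1,\dots,t_d$ is nonzero for some $c\in V^{j-1}$. Then each $c_{t_a}$ is a latent variable with first child $X_{t_a}$ and with $X_{t_{a+1}}$ as another child. The definition of $V^{j-1}$ gives $t_1\prec\dots\prec t_d$. The latent parent sets increase strictly, since $c_{t_{a+1}}$ is not a parent of $X_{t_a}$ for $a<d$. Hence $d\le h$.

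It follows that, on $C$, the function $F(c)=T^c_{jx}$ is a sum of functions that each depend on at most $h$ coordinates. For $E\subseteq\{1,\dots,p\}$, let $c^E$ agree with $c^*$ on $E$ and with $c^\circ$ elsewhere. Möbius inversion gives

$$
F(c^*)=\sum_{|P|\le h}\ \sum_{E\subseteq P}(-1)^{|P\setminus E|}F(c^E), \tag{4}
$$

because the inner sum vanishes when $|P|>h$. Every $c^E$ in (4) belongs to $\mathcal B$. The coefficients sum to one, and their absolute values sum to at most $\sum_{d\le h}\binom pd2^d\le K$. If the answer is YES, then $F(c^*)\equiv0$ by (2), and (4) is the required relation.

Conversely, suppose that a relation is given. Set to zero every indeterminate outside column $x$ and the fixed selected columns. Each column selected in a free coordinate $i$ becomes the column $e_i$. So every $F(c)$ specializes to $F(c^*)$, which is itself unchanged. The relation becomes $(\sum_cn_c)F(c^*)\equiv0$, and the answer is YES. ∎

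**Proof of Theorem 1.** Put

$$
Z=pr\big(2^q(2H+1)\big)^N,\qquad\varepsilon=\frac{\alpha}{4p\phi Z},\qquad Q=1+\big\lceil(N+1)H\varepsilon^{-p}\big\rceil .
$$

Consider all sums $\sum_cn_cT^c_{jx}$ with at most $N$ terms and integer coefficients $|n_c|\le H$. There are at most $Z$ of them, since there are at most $2^q$ selections. By (3) and Lemma A.1(a), with probability at least $1-\alpha/2$, each such sum is identically zero or has absolute value at least $\varepsilon^p$. Assume this event.

*The correct answer is YES.* Lemma 4 gives $n$ with $\sum_cn_c\neq0$, $\|n\|_1\le K$, and $|\sum_cn_ca_c|\le K$. The corresponding lattice vector $v$ has length at most $2K$. Expand $v$ in the reduced basis, and let $v_k$ be the last basis vector that occurs. Then $\|v_k^*\|\le\|v\|$, so Proposition 2 gives $\|v_i\|\le H$ for all $i\le k$. The linear functional $\sum_cn_c$ is nonzero on $v$, and hence on one of these $v_i$. The test answers YES.

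*The test answers YES.* Let $n$ come from the basis vector found. Then

$$
\Big|\sum_cn_cT^c_{jx}\Big|\le\frac{H+\|n\|_1}{Q}\le\frac{(N+1)H}{Q}<\varepsilon^p .
$$

So this sum is identically zero, and Lemma 4 shows that the answer is correct.

By Lemma 3 and induction on $j$, the algorithm computes $V^p$. In Step 3, every nonzero entry has absolute value at least $\varepsilon^p>2/Q$. Computing the entries to within $1/(2Q)$ therefore reveals the zero pattern, which gives $\mathcal G$ by Lemma 2.

It remains to bound the precision. Put $\Gamma=4\phi r/\alpha$. With probability at least $1-\alpha/2$, every latent variable has a weight of absolute value at least $1/\Gamma$ to its first child. The entries of $T$ are then bounded by $\Gamma$.

A unit triangular matrix with entries bounded by $z$ has an inverse of norm at most $(1+z)^p$. So the entries of $A$ are bounded by $2^p\Gamma$, and we can take $\kappa=(1+2^p\Gamma)^p$. By Lemma A.2, it suffices to read $O(\log Q+\log(p\kappa))$ bits of each entry.

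Finally, $\log Q\le r^{O(h)}\log(\phi/\alpha)$, and there are at most $r^4$ lattice reductions, each of rank at most $N$. This proves the time bound. ∎

**Proof of Theorem 2.** Each sample requires one triangular solve, which gives the operation count. We analyze the ideal run, in which every query is answered correctly. Its sampled selections are independent of the weights, and the actual run agrees with it until the first error.

Suppose that a query has answer YES. By Lemma 1, $T^c_{jx}\equiv0$ whenever no free coordinate $i<j$ selects a latent parent of $X_j$. Let $V_i^{j-1}$ contain $\ell_i$ such parents. It also contains $e_i$, so a uniform selection avoids all of them with probability at least

$$
\prod_i\frac1{1+\ell_i}\ge2^{-\sum_i\ell_i}\ge2^{-\ell}.
$$

The probability of missing some YES answer is therefore at most $r^4(1-2^{-\ell})^R\le\alpha/2$.

In case (a), $T^c_{jx}$ is a maximal minor of $A$ up to sign, since $\det A_c=1$. It vanishes only if it is identically zero, so no other error occurs.

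In case (b), the run inspects at most $2r^4R$ entries, including those in Step 3. By Lemma A.1(b), all of these that are not identically zero have absolute value at least $\eta$, except with probability at most $8\phi r^4R\sqrt\eta=\alpha/2$. Lemma A.2 makes every numerical error smaller than $\eta/2$, so all zero tests are correct.

Lemmas 2 and 3 complete the proof. ∎

## Appendix C. Proofs of Theorems in Sections 4 and 5

For $\mathcal G_k^0$ and $\mathcal G_k^1$, write $\delta_0,\dots,\delta_k,\delta_Y$ for the unit vectors. The scaled columns of $M$ are

$$
m_0=\delta_0+\sum_{i=1}^kb_i\delta_i+\tau\delta_Y,\qquad\delta_i+\gamma_{i0}\delta_Y,\quad\delta_i+\gamma_{i1}\delta_Y\ \ (1\le i\le k),\qquad\delta_Y .
$$

A selection is a vector $w\in\{0,1\}^k$. Its coefficient for $X_0\to Y$ is

$$
\tau-\sum_ib_i\gamma_{iw_i}. \tag{5}
$$

**Proof of Theorem 3.** Take a subset-sum instance with positive integers $a_1,\dots,a_k$, a target $z>0$, and at most one solution. Put $g=\sum_ia_i$ and

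$$
b_i=1,\qquad\gamma_{i0}=g,\qquad\gamma_{i1}=g+a_i,\qquad\tau=kg+z .
$$

Then (5) equals $z-\sum_iw_ia_i$. If there is a solution, its selection is a model on $\mathcal G_k^0$. Otherwise, every selection is a model on $\mathcal G_k^1$.

We check rank faithfulness. Let *group $i$* consist of the three columns $\delta_i+\gamma\delta_Y$ of $[M,\ I]$, where $\gamma\in\{0,g,g+a_i\}$. A maximal minor that does not vanish for all weights must contain $m_0$ or $\delta_0$. It has one of three forms.

1. It contains exactly one of $m_0,\delta_0$, a column from each group, and one further column. Up to sign, it equals $1$ or a difference of two values of $\gamma$ in one group. It is nonzero.
2. It contains both $m_0$ and $\delta_0$ and misses exactly one group $i$. (Missing two groups forces it to vanish for all weights.) Expanding along row $i$ gives a minor of the first form.
3. It contains both $m_0$ and $\delta_0$ and one column from each group. Up to sign, it equals $\tau-\sum_i\gamma_i$. This is positive if some $\gamma_i=0$, and otherwise it is (5).

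So the only additional vanishing minor is the one belonging to the solution, if there is one. That minor vanishes for all weights on $\mathcal G_k^0$. The model is rank faithful in both cases, and its sparsest DAG decides the instance.

Now use the textbook reduction from 3-SAT to subset sum. There is one decimal digit for each variable and each clause. Each literal contributes a number with a one in its variable digit and in the digits of its clauses. Each clause contributes two slack numbers, with digits $1$ and $2$. The target has $1$ in each variable digit and $4$ in each clause digit.

No carries occur, and a satisfying assignment determines the slack numbers uniquely. So the reduction preserves the number of solutions. A formula with $n$ variables and $m$ clauses gives $k=2n+2m$.

Valiant and Vazirani (1986) show that a randomized polynomial-time algorithm for formulas with at most one solution implies $\mathrm{NP}=\mathrm{RP}$. This proves (a).

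For (b), the sparsification lemma (Impagliazzo et al., 2001) writes a 3-CNF as a disjunction of at most $2^{\varepsilon n}$ 3-CNFs on the same variables, each with $O_\varepsilon(n)$ clauses. If the original has at most one solution, so does each of these. The assumed algorithm would therefore solve Unique 3-SAT in randomized time $O(2^{\varepsilon n})$ for every $\varepsilon>0$. By Calabro et al. (2008), the same then holds for 3-SAT. ∎

**Proof of Theorem 4.** Fix the algorithm's random choices, and regard its tests as polynomials in $(b,\gamma,\tau)$. Under $\mathcal G_k^1$, these variables have a joint density. Almost surely, a test vanishes only if it is the zero polynomial, so the algorithm follows a single path. Let $f$ be the product of the nonzero polynomials on this path. Its degree is at most $D$.

As a polynomial in $\tau$ over the field $\mathbb R(b,\gamma)$, $f$ has at most $D$ roots. So at most $D$ of the $2^k$ distinct elements $\tau_w=\sum_ib_i\gamma_{iw_i}$ are roots.

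Under $\mathcal G_k^0$, the true selection $w$ is uniform. Given $w$, the pair $(b,\gamma)$ has a density and $\tau=\tau_w$. If $\tau_w$ is not a root of $f$, the algorithm almost surely follows the same path as under $\mathcal G_k^1$.

The probabilities of outputting $\mathcal G_k^1$ in the two cases thus differ by at most $D/2^k$. They must differ by at least $1/3$. ∎

**Proof of Theorem 5.** Construct the DAG as follows.

- For each vertex $i$ of $\mathcal H$, add a latent $L_i$, an observed $X_i$, and an edge $L_i\to X_i$ with weight $\lambda_i$.
- For each edge $f$ of $\mathcal H$, add an observed $Y_f$. For $i\in f$, add $L_i\to Y_f$ and $X_i\to Y_f$ with weights $\mu_{fi}$ and $\gamma_{fi}$.
- For each ordered pair $(i,j)$ of adjacent vertices, add an observed root $Z_{ij}$. Add $Z_{ij}\to L_i$ and $Z_{ij}\to X_j$ with weights $a_{ij}$ and $a'_{ij}$.

In the canonical form, each $Y_f$ has two latent parents and each $X_i$ has one.

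(a) A canonical model assigns to each observed variable a distinct column of $M$ that is nonzero in that variable's row. Each root has only one such column. After those are assigned, $X_i$ must receive the column of its own disturbance or that of $L_i$.

For almost all weights, both columns are nonzero at $X_i$ and at every $Y_f$ with $i\in f$. If $Y_f$ received the remaining one, then $X_i$ and $Y_f$ would have nonzero total effects on each other, contradicting acyclicity. So $Y_f$ receives its own column.

The models therefore correspond to the sets $J$ of vertices for which $X_i$ receives the column of $L_i$, and every $J$ gives an acyclic model. For $i\in f$, the effect of $X_i$ on $Y_f$ in model $J$ is $\gamma_{fi}+\mathbf 1[i\in J]\,\mu_{fi}/\lambda_i$. All these effects are correct only for $J=\emptyset$.

(b) By (1), only the presence of edges from roots to the variables $Y_f$ depends on $J$. The coefficient of $Z_{ij}\to Y_f$ is

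$$
\mathbf 1[i\in f,\ i\notin J]\;a_{ij}\mu_{fi}\;-\;\mathbf 1[j\in f,\ j\in J]\;a'_{ij}\mu_{fj}/\lambda_j .
$$

For almost all weights, it is zero only when both indicators are zero. Count the edges from the two roots $Z_{ij},Z_{ji}$ to $Y_f$.

- If $f$ is disjoint from $\{i,j\}$, there are none.
- If $f$ contains exactly one of $i,j$, there is exactly one, for every $J$.
- If $f=\{i,j\}$, there is one when $J$ separates $i$ from $j$, and there are two otherwise.

Summing proves (b).

A sparsest model thus corresponds to a maximum cut, which has $J\ne\emptyset$. Its number of edges determines the size of that cut, and computing this size is NP-hard (Garey et al., 1976). The reduction can draw the uniform weights itself, to whatever precision the algorithm reads. ∎

## Appendix D. Illustration of the Proposed Algorithm

Consider the DAG in Figure 1(a) of Cai and Hara (2026). It has $X_1\to X_2\to X_3$, latent variables $L_1,L_2$ with children $X_1,X_2$, and a latent variable $L_3$ with children $X_2,X_3$. Thus

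$$
U_1=\{e_1,L_1,L_2\},\qquad U_2=\{e_2,L_3\},\qquad U_3=\{e_3\}.
$$

At $j=2$, the three columns of $U_1$ have equal scores, because $1\prec2$. They tie again at $j=3$, since none is a parent of $X_3$.

It remains to compare $e_2$ and $L_3$ at $j=3$. All their queries of type (i) have answer NO. There are nine pairs $(x,y)$ of type (ii), with $x\in\{e_1,L_1,L_2,X_1\}$ and $y\in U_1\setminus\{x\}$. Each has $S_x\cup S_y=\{1,2\}$. Hence $\sigma_3(e_2)=9$ and $\sigma_3(L_3)=0$.

The algorithm returns the original DAG with $V_1=U_1$, $V_2=\{e_2\}$, and $V_3=\{e_3\}$. Among models with this DAG, the effect of $X_2$ on $X_3$ is unique, while the effect of $X_1$ on $X_2$ has three possible values.
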